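# Active Integrity Constraints and Guaranteed Repairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study propositional sets of active integrity constraints that give every database a repair (*total* sets) or exactly one repair (*deterministic* sets). We first connect the two original semantics of the area. Every set of constraints can be translated in polynomial time into a normal set with auxiliary atoms, so that the founded repairs are exactly those that become justified for *all* initial values of these atoms, and the founded weak repairs are those that become justified for *some* initial values. It follows that, under justified repairs, uniform families of deterministic normal sets decide exactly the languages in UP ∩ coUP, and that computing the guaranteed unique repair is as hard as unambiguous satisfiability. We then prove a dichotomy for classes of normal sets defined by downward closed restrictions on the numbers of positive and negative literals in a constraint. For Horn, dual Horn and binary constraints, determinism is in coNP. For every other such class it is not, unless the polynomial hierarchy collapses. Finally, we determine the complexity of totality for every semantics in the framework of Caroprese and Truszczyński.

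## 1 Introduction

When a database violates its integrity constraints, there are usually several ways to restore them. *Active integrity constraints* (Caroprese et al. 2006) and *revision programs* (Marek and Truszczyński 1998) let a designer state which changes are acceptable. Such a policy is written before the databases it will meet are known. The designer would therefore like it to be *total*, so that every database has a repair, and preferably *deterministic*, so that every database has exactly one.

Caroprese and Truszczyński (2011) placed the two formalisms in a common framework by adding new semantics to each. Their work leaves two questions.

The first concerns the two *original* semantics. Founded repairs allow circular support, and their existence problem is $\Sigma_2^P$-complete. Justified repairs of normal constraints, which are the justified revisions of Marek and Truszczyński, require every change to be derived from what stays unchanged, and their existence problem is NP-complete. Can the former be explained in terms of the latter?

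The second question is raised in their conclusion. For which classes of constraints are existence and uniqueness of repairs assured? The classical examples are safe and stratified revision programs, for which the unique justified revision is computable in polynomial time (Marek and Truszczyński 1998).

To illustrate both questions, we borrow from Caroprese and Truszczyński the set $\eta_1$ of constraints
$$a,b\supset -a,\qquad a,\mathit{not}\ b\supset -a,\qquad \mathit{not}\ a,b\supset -b .$$
Its only model is $\emptyset$. This model is a founded repair of $\{a,b\}$. It is not justified, because each deletion is supported only by the other.

The obstacle is general. Suppose that a normal set has a single model and is total under justified repairs. The database complementary to that model keeps nothing unchanged, so the model must follow by forward chaining from no assumptions. Thus a hard search problem cannot simply be written down as a total policy, and one might expect determinism to make repairing easy.

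We show that it does not, unless NP = RP. Our results are as follows.

1. **Founded repairs can be justified** (Theorem 1). Every set $\eta$ has a polynomial-size normal translation $\eta^*$ with auxiliary atoms. The founded repairs for $\eta$ are exactly those that extend to justified repairs for $\eta^*$ whatever the auxiliary atoms initially contain. Replacing "for all contents" by "for some contents" gives the founded weak repairs.

2. **Deterministic policies capture unambiguous computation** (Theorems 2 and 3). Under justified repairs, uniform families of deterministic normal sets decide exactly UP ∩ coUP. Computing the unique repair is as hard as solving formulas with exactly one satisfying assignment. Three literals per constraint suffice.

3. **A dichotomy** (Theorems 4–6). For normal Horn, dual Horn and binary constraints we characterize determinism by a criterion in coNP. Every other class given by a downward closed set of constraint shapes has the hardness described in item 2. The two cases differ unless the polynomial hierarchy collapses.

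4. **Totality** (Theorem 7). Deciding totality is NP-complete, $\Pi_2^P$-complete or $\Pi_3^P$-complete, depending on the semantics.

The main idea is to let the auxiliary atoms record the outcomes of matches between incompatible statements about the repaired database. A true statement must win all its matches. A match between two false statements is left unchanged, and *either* outcome refutes one of them. These refutations narrow the candidates for the repaired database to two, and minimality of change eliminates the wrong one.

The paper is organized as follows. Section 2 discusses related work and Section 3 fixes the terminology. Section 4 presents the translation, and Section 5 applies it to deterministic sets. Sections 6 and 7 prove the dichotomy, Section 8 treats totality, and Section 9 lists open problems. We work throughout in the propositional setting.

## 2 Related Work

For procedural active rules, the counterparts of our guarantees are termination and confluence, for which Aiken et al. (1995) gave sufficient conditions. For active integrity constraints, Bogaerts and Cruz-Filipe (2018) developed fixpoint semantics, including a polynomial-time well-founded approximation. Bienvenu and Bourgaux (2023) identified conditions under which founded and justified repairs coincide. Our translation needs no condition on the constraints, but it adds atoms. Kimelfeld et al. (2016) studied uniqueness of a preferred repair of a *given* prioritized database, whereas we quantify over all databases.

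Normal logic programs express all NP search problems (Marek and Remmel 2003), and implicit first-order definitions capture UP ∩ coUP on ordered structures (Kolaitis 1990). These are the closest precedents of Theorem 3. A logic program, however, corresponds to repairing the empty database. Our constraints must work from every state of their auxiliary atoms, as in self-stabilization (Dijkstra 1974). The usual guessing rules fail this requirement, because a wrong guess already present in the database has no justified way to change.

Papadimitriou and Yannakakis (1997) studied logic programs that have a fixpoint for every database. Alviano et al. (2014) proved that having an answer set under all additions of facts is $\Pi_2^P$-complete for normal programs and $\Pi_3^P$-complete for disjunctive ones. Theorem 7 is an analogue for repairs, where initial facts may be retracted and every consistent database is its own repair.

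Several ingredients of our proofs have precedents. Tournaments occur in the study of p-selective sets (Ko 1983), and excluding local patterns to obtain a short list of candidates is the idea behind approximable sets (Beigel et al. 1995). Here the tournament is supplied by an arbitrary initial database. Our rule (R1) is a form of hyper-binary resolution (Bacchus 2002). The boundary in the dichotomy is that of Schaefer (1978), restricted to clauses. The coNP bound resembles the one for recognizing unique sink orientations (Gärtner and Thomas 2015), and the argument that short certificates preclude hardness follows Megiddo and Papadimitriou (1991).

## 3 Active Integrity Constraints and Repairs — Basic Concepts

The semantics in this section are those of Caroprese and Truszczyński (2011). We identify a repair, which they define as a set of update actions, with the database it produces.

**Databases.** A *database* is a subset of a finite set $\mathit{At}$ of atoms, where $|\mathit{At}|\ge2$. A *literal* is $a$ or $\mathit{not}\ a$, and $L^D$ is the dual of $L$. We write $\mathit{lit}(I)$ for the set of literals true in $I$, and $\div$ for symmetric difference. The *no-effect* literals of a change from $I$ to $R$ form the set
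$$\mathit{ne}(I,R)=\mathit{lit}(I)\cap \mathit{lit}(R).$$
The other literals of $\mathit{lit}(R)$ are *changed*. A database $J$ lies *between* $I$ and $R$ if $I\div J\subseteq I\div R$ or, equivalently, if $\mathit{ne}(I,R)\subseteq\mathit{lit}(J)$.

**Constraints.** The *update action* making $L$ true is $\mathit{ua}(L)$, so $\mathit{ua}(a)=+a$ and $\mathit{ua}(\mathit{not}\ a)=-a$. An *active integrity constraint* is an expression
$$r=L_1,\dots,L_m\supset\alpha_1|\dots|\alpha_k$$
in which every $\alpha_j$ equals $\mathit{ua}(L_i^D)$ for some $i$. Its literals form $\mathit{body}(r)$ and its actions form $\mathit{head}(r)$. An empty head is written $\bot$. The body literals $L$ with $\mathit{ua}(L^D)\notin\mathit{head}(r)$ form the set $\mathit{nup}(r)$. A *model* of a finite set $\eta$ of constraints is a database in which no body is true.

**Repairs and founded repairs.** Every model $R$ of $\eta$ is a *weak repair* of $I$. It is a *repair* of $I$ if no other model lies between $I$ and $R$. A literal $L$ is *supported* in $R$ if some $r\in\eta$ has $\mathit{ua}(L)\in\mathit{head}(r)$ and $R\models\mathit{body}(r)\setminus\{L^D\}$. A (weak) repair is *founded* if all its changed literals are supported in it.

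**Justified repairs.** A set $K$ of literals is *closed* under $\eta$ if, for every $r\in\eta$ with $\mathit{nup}(r)\subseteq K$, some $L\in K$ has $\mathit{ua}(L)\in\mathit{head}(r)$. In particular, $\mathit{lit}(R)$ is closed if and only if $R$ is a model. We call $R$ a *justified weak repair* of $I$ if $\mathit{lit}(R)$ is a minimal closed set containing $\mathit{ne}(I,R)$. If $R$ is also a repair, it is a *justified repair*. Justified (weak) repairs are founded (Caroprese and Truszczyński 2011, Section 5). A model is a repair of itself under every semantics.

We write $\mathbf{FWR}(I,\eta)$, $\mathbf{FR}(I,\eta)$ and $\mathbf{JR}(I,\eta)$ for the sets of founded weak, founded and justified repairs of $I$.

**Normal constraints and rules.** A constraint is *normal* if it has at most one action, and a set is normal if all its members are. The *rule* $L\leftarrow M_1,\dots,M_k$, where no $M_i$ is $L^D$, denotes the constraint $M_1,\dots,M_k,L^D\supset\mathit{ua}(L)$. Thus a normal set consists of rules and of constraints with empty heads. For such a set, $\mathit{Cn}(I,R)$ denotes the set of literals obtained from $\mathit{ne}(I,R)$ by forward chaining with its rules.

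We collect some standard facts.

**Lemma 1.** *Let $\eta$ be normal, $R$ a model of $\eta$, and $I$ a database. Then $\mathit{Cn}(I,R)\subseteq\mathit{lit}(R)$, and the following are equivalent:*

1. *$\mathit{Cn}(I,R)=\mathit{lit}(R)$;*
2. *$R$ is a justified weak repair of $I$;*
3. *$R$ is a justified repair of $I$.*

*If they hold, then $R$ is a justified repair of every database between $I$ and $R$.*

**Proof:** If $S$ is a model between $I$ and $R$, then $\mathit{lit}(S)$ is closed and contains $\mathit{ne}(I,R)$. Hence $\mathit{Cn}(I,R)\subseteq\mathit{lit}(S)$.

Taking $S=R$ gives the inclusion. It also shows that $\mathit{Cn}(I,R)$ is closed under the constraints with empty heads. So $\mathit{Cn}(I,R)$ is the least closed set containing $\mathit{ne}(I,R)$, and (1) is equivalent to (2). Under (1), every $S$ as above equals $R$, which gives (3). Clearly (3) implies (2).

Finally, if $J$ lies between $I$ and $R$, then $\mathit{ne}(I,R)\subseteq\mathit{ne}(J,R)$, so (1) is preserved. □

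In particular, justified repairs of normal sets can be verified in polynomial time.

**Definition 1 (Total and deterministic sets).** A set of constraints is *total* under a semantics if every database has at least one repair of that type. It is *deterministic* if every database has exactly one. When no semantics is named, we mean justified repairs. □

The databases in this definition range over all atoms, including auxiliary ones.

## 4 Justifying Founded Repairs

Let $\eta$ be any set of active integrity constraints over $\mathit{At}$.

**Patterns and matches.** A *pattern* is a set $\{L,M\}$ of two literals on different atoms. It is true in a database if both literals are. Each pair of atoms carries four patterns, exactly one of which is true in any database. Different patterns on the same pair of atoms are *rivals*. We introduce three kinds of auxiliary atoms:

- a *copy* $\hat a$ of each $a\in\mathit{At}$, with $\hat L$ denoting the copy of a literal $L$;
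- an atom $g_P$ for each pattern $P=\{L,M\}$, also written $g_{L,M}$;
- one *match atom* for each unordered pair $\{P,Q\}$ of rivals. Its two literals are denoted by $[P>Q]$ and $[Q>P]$. We read $[P>Q]$ as "$P$ beats $Q$".

**Definition 2 (The translation $\eta^*$).** For all literals $L,M$ on different atoms of $\mathit{At}$ and all rivals $P,Q$, the set $\eta^*$ contains the rules
$$
\begin{array}{lrcl}
\text{(C1)}&\hat L&\leftarrow&L\\
\text{(C2)}&g_{L,M}&\leftarrow&\hat L,\ \hat M\\
\text{(C3)}&\mathit{not}\ g_{L^D,M}&\leftarrow&\hat L\\
\text{(C4)}&\hat L&\leftarrow&\mathit{not}\ g_{L^D,M},\ \mathit{not}\ g_{L^D,M^D}\\
\text{(C5)}&[P>Q]&\leftarrow&g_P\\
\text{(C6)}&\mathit{not}\ g_Q&\leftarrow&[P>Q].
\end{array}
$$
For each $r\in\eta$, it contains $\mathit{body}(r)\supset\bot$. Finally, for each $r\in\eta$ and each $L$ with $L^D\in\mathit{body}(r)$, let $M_1,\dots,M_k$ be the other body literals. Then $\eta^*$ contains
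$$
\begin{array}{lrcll}
\text{(R1)}&\hat L&\leftarrow&\mathit{not}\ g_{L^D,M_1^D},\dots,\mathit{not}\ g_{L^D,M_k^D}&\text{if }\mathit{body}(r)\text{ is consistent},\\
\text{(R2)}&L&\leftarrow&\hat M_1,\dots,\hat M_k&\text{if }\mathit{ua}(L)\in\mathit{head}(r).
\end{array}
$$
□

The set $\eta^*$ is normal, has $O(|\mathit{At}|^2)$ atoms, and can be constructed in polynomial time. If the bodies in $\eta$ have at most $w$ literals, those in $\eta^*$ have at most $\max(3,w)$.

An *extension* of $I\subseteq\mathit{At}$ is a database $J$ over the atoms of $\eta^*$ with $J\cap\mathit{At}=I$. We put
$$\pi(J)=\{R\cap\mathit{At}\mid R\in\mathbf{JR}(J,\eta^*)\}.$$

**Theorem 1 (Translation theorem).** *Let $\eta$ be a set of active integrity constraints.*

1. *For every database $I$, with $J$ ranging over the extensions of $I$,*
$$\mathbf{FR}(I,\eta)=\bigcap_J\pi(J),\qquad\qquad \mathbf{FWR}(I,\eta)=\bigcup_J\pi(J).$$
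2. *For every $J$, different members of $\mathbf{JR}(J,\eta^*)$ have different restrictions to $\mathit{At}$.*
3. *The set $\eta^*$ is deterministic if and only if $\eta$ is deterministic under founded weak repairs.*

**Example 1.** Consider $\eta_1$ and the circular repair $\emptyset$ of $\{a,b\}$. The patterns $\{a,\mathit{not}\ b\}$ and $\{\mathit{not}\ a,b\}$ are false in $\emptyset$, so their match can keep its initial outcome.

Suppose that the first pattern loses. Rule (C6) gives $\mathit{not}\ g_{a,\mathit{not}\,b}$, and (R1) for the first constraint gives $\mathit{not}\ \hat a$. Then (C3) gives $\mathit{not}\ g_{a,b}$, and (R1) for the third constraint gives $\mathit{not}\ \hat b$. Both deletions now follow by (R2). If the second pattern loses, the copies are derived in the opposite order. □

To prove the theorem, we first describe the models and the possible repairs for $\eta^*$.

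**Lemma 2.** *An extension of $R\subseteq\mathit{At}$ is a model of $\eta^*$ if and only if $R$ is a model of $\eta$, every copy has the value of its original, every $g_P$ has the truth value of $P$ in $R$, and every pattern true in $R$ beats all its rivals.*

**Proof:** The four conditions are enforced, respectively, by the constraints with empty heads, by (C1), by (C2) and (C3), and by (C5).

Conversely, assume the conditions. The constraints with empty heads and (C1)–(C5) clearly hold. Rule (C6) holds because a beaten pattern is false. If an instance of (R1) or (R2) were violated, then $L^D,M_1,\dots,M_k$ would all be true in $R$, and $R$ would violate $r$. □

Let $R$ be a model of $\eta$ and let $J$ be any database over the atoms of $\eta^*$. We denote by $R^J$ the unique model of $\eta^*$ that extends $R$ and in which every match between two patterns false in $R$ has the same outcome as in $J$.

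**Lemma 3.** *Let $J$ be an extension of $I$. Every member of $\mathbf{JR}(J,\eta^*)$ has the form $R^J$, where $R\in\mathbf{FWR}(I,\eta)$.*

**Proof:** Let $R$ be the restriction of the given repair. By Lemma 2, $R$ is a model of $\eta$. By Lemma 1, every changed literal is the conclusion of a rule whose premises hold in the repair.

For a literal over $\mathit{At}$, this rule is an instance of (R2), so the literal is supported in $R$. For a match literal, it is an instance of (C5), so the match involves a true pattern. □

The next lemma is the heart of the proof.

**Lemma 4.** *Let $J$ be an extension of $I$ and let $R\in\mathbf{FWR}(I,\eta)$. Then $R^J\in\mathbf{JR}(J,\eta^*)$ in each of the following cases:*

- *(a) the copies in $J$ have the values that their originals have in $R$;*
- *(b) in $J$, every pattern true in $R$ beats all its rivals;*
- *(c) $R$ is a repair of $I$.*

**Proof:** Let $K=\mathit{Cn}(J,R^J)$, so $K\subseteq\mathit{lit}(R^J)$. Call a pattern $P$ *excluded* if $\mathit{not}\ g_P\in K$. Let
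$$U=\{a\in\mathit{At}\mid \hat a\notin K\text{ and }\mathit{not}\ \hat a\notin K\}.$$

It suffices to show that $U=\emptyset$. Indeed, $K$ then contains all copy literals of $R^J$. It contains the literals on the atoms $g_P$ by (C2) and (C3), and the changed match literals by (C5). It contains the changed literals over $\mathit{At}$ by (R2), since they are supported. Hence $K=\mathit{lit}(R^J)$, and Lemma 1 applies.

(a) All copy literals of $R^J$ are no-effect literals, so $U=\emptyset$.

(b) The victories of the true patterns are no-effect literals. By (C6), every pattern false in $R$ is excluded. Since $|\mathit{At}|\ge2$, rule (C4) gives $\hat L\in K$ for every $L\in\mathit{lit}(R)$.

(c) By (C1), $U\subseteq I\div R$. Therefore the database $S=R\div U$ lies between $I$ and $R$. We will show that $S$ is a model of $\eta$. As $R$ is a repair, this gives $S=R$ and $U=\emptyset$.

We claim that *every pattern $Q$ false in both $R$ and $S$ is excluded.*

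Suppose first that some literal of $Q$ is false in both databases. Its atom is then outside $U$, so the copy of its dual belongs to $K$. Rule (C3) excludes $Q$.

Otherwise, one literal of $Q$ is false only in $R$ and the other only in $S$. So $Q=\{L,M^D\}$, where $L$ and $M$ are true in $R$ and both their atoms are in $U$. Consider the rivals
$$Q'=\{L^D,M\},\qquad Q''=\{L^D,M^D\}.$$
The patterns $Q,Q',Q''$ are all false in $R$. Hence the outcomes of the matches among them are no-effect literals and belong to $K$. If $Q$ beat both $Q'$ and $Q''$, then (C6) would exclude both, and (C4) would give $\hat L\in K$. This is impossible, since the atom of $L$ is in $U$. So $Q$ loses one of these matches and is excluded by (C6). The claim follows.

Now suppose that $S$ violates some $r\in\eta$. Then $\mathit{body}(r)$ is true in $S$, and so is consistent. Since $R$ satisfies $r$, some body literal $L^D$ is false in $R$, and its atom is in $U$. Let $M_1,\dots,M_k$ be the other body literals. Each pattern $\{L^D,M_i^D\}$ is false in $R$ because of $L^D$, and false in $S$ because of $M_i^D$. By the claim, all these patterns are excluded. Rule (R1) gives $\hat L\in K$, a contradiction. Thus $S$ is a model. □

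**Proof of Theorem 1:** Lemma 3 gives (2) and the inclusion $\pi(J)\subseteq\mathbf{FWR}(I,\eta)$. Together with Lemma 4(a), it gives the second identity in (1).

By Lemma 4(c), $\mathbf{FR}(I,\eta)\subseteq\pi(J)$ for every extension $J$. Conversely, let $R$ be a founded weak repair of $I$ that is not a repair. Choose a model $S\ne R$ between $I$ and $R$, and a model $S^*$ of $\eta^*$ extending $S$. Let $J$ be the extension of $I$ that agrees with $S^*$ on all auxiliary atoms. Then $S^*$ lies between $J$ and $R^J$ and differs from $R^J$. So $R^J$ is not a repair of $J$, and $R\notin\pi(J)$ by Lemma 3. This proves (1).

For (3), suppose that $\eta$ is deterministic under founded weak repairs, and let $R$ be the founded weak repair of $I$. If $S$ is a model between $I$ and $R$, then both $R$ and $S$ are founded weak repairs of $S$, so $S=R$. Thus $\mathbf{FR}(I,\eta)=\mathbf{FWR}(I,\eta)=\{R\}$. By (1) and (2), every extension of $I$ has exactly one justified repair.

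Conversely, if some $I$ has no founded weak repair, its extensions have no justified repair. If $I$ has two founded weak repairs $R$ and $S$, choose an extension $J$ satisfying Lemma 4(a) for $R$ and Lemma 4(b) for $S$. This is possible because the two conditions concern different atoms. Then $R^J$ and $S^J$ are different justified repairs of $J$. □

## 5 The Power of Deterministic Sets

**Formulas and solutions.** Let $\varphi$ be a 3-CNF formula, that is, a set of clauses each having at most three literals, on distinct atoms. Let its atoms be partitioned into sets $X$ and $Y\ne\emptyset$. A *solution at* $A\subseteq X$ is a set $B\subseteq Y$ such that $A\cup B\models\varphi$. The problem $\forall\exists!$-SAT asks whether there is exactly one solution at every $A$.

We use the standard conversion of a circuit into a 3-CNF formula with one new atom per gate. It preserves the number of solutions. We also use the following result.

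**Isolation theorem** (Valiant and Vazirani 1986). *There are a polynomial $p$ and a polynomial-time map taking a CNF formula $\psi$ and a random string $\rho$ to a 3-CNF formula $\psi_\rho$ with these properties. If $\psi$ is unsatisfiable, so is every $\psi_\rho$. Otherwise, $\psi_\rho$ has exactly one satisfying assignment with probability at least $1/p(|\psi|)$.*

**From clauses to constraints.** The *constraint of a clause* $C$ has body $\{L^D\mid L\in C\}$. Its head consists of the actions $\mathit{ua}(L)$ for those $L\in C$ whose atoms are outside $X$.

Take a new atom $y'$ for each $y\in Y$. Let $\eta_\varphi$ consist of the constraints of the clauses of $\varphi$ and of the clauses $\neg y\vee y'$ and $y\vee\neg y'$. Put $\theta_\varphi=(\eta_\varphi)^*$. This set is normal and has at most three literals per constraint.

**Lemma 5.**

1. *The founded weak repairs of $I$ for $\eta_\varphi$ are the models of $\eta_\varphi$ that agree with $I$ on $X$.*
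2. *For every $J$, the map $R\mapsto R\cap Y$ is an injection from $\mathbf{JR}(J,\theta_\varphi)$ into the solutions at $J\cap X$. If such a solution exists, then $J$ has a justified repair.*
3. *The set $\theta_\varphi$ is deterministic if and only if there is exactly one solution at every $A\subseteq X$.*

**Proof:** Literals over $X$ are never supported. Every other literal of a model is supported by a constraint linking $y$ and $y'$. This proves (1).

The models in (1) correspond bijectively to the solutions at $I\cap X$. If there are any, choose one with $I\div R$ minimal. Every database between $I$ and $R$ agrees with $I$ on $X$, so $R$ is a founded repair. Now (2) and (3) follow from Theorem 1. □

**Definition 3 (Reduction from unambiguous SAT).** Let $\mathcal C$ be a class of normal sets. *Unambiguous SAT reduces to repairing in $\mathcal C$* if there are polynomial-time maps $f$ and $g$ with the following property. Whenever a 3-CNF formula $\varphi$ has exactly one satisfying assignment, $f(\varphi)$ is a pair $\langle I,\eta\rangle$ with $\eta\in\mathcal C$ deterministic, and $g(\varphi,R)$ is that assignment, where $R$ is the justified repair of $I$. □

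**Theorem 2.** *The following hold for the class of all normal sets, and for its subclass with at most three literals per constraint.*

1. *Deciding determinism and $\forall\exists!$-SAT are polynomial-time many-one reducible to each other.*
2. *Unambiguous SAT reduces to repairing. Hence, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm computes the justified repair for all pairs $\langle I,\eta\rangle$ with $\eta$ deterministic.*

**Proof:** (1) Lemma 5(3) gives one reduction. For the other, Lemma 1 yields a polynomial-size circuit testing whether $R\in\mathbf{JR}(I,\eta)$. Convert it to a formula in which $X$ encodes $I$, while $Y$ encodes $R$ and the gates.

(2) Take $X=\emptyset$, $f(\varphi)=\langle\emptyset,\theta_\varphi\rangle$ and $g(\varphi,R)=R\cap Y$, and apply Lemma 5.

Suppose that the algorithm exists. Given $\psi$, run it with its polynomial time bound on $f(\psi_\rho)$, for polynomially many independent strings $\rho$. Accept if some output yields a satisfying assignment of the corresponding $\psi_\rho$. By the isolation theorem, this places SAT in RP. □

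We can also describe exactly what such policies compute. Recall that UP consists of the NP languages that have a verifier with at most one witness per input.

**Definition 4 (Deciding a language).** A *uniform family* is a sequence $(\eta_n)$ of normal sets, constructible in time polynomial in $n$, with distinguished atoms $x_1,\dots,x_n,q$. It *decides* a language $\mathcal L$ if the following holds for every $n$, every database $J$ over the atoms of $\eta_n$, and every $R\in\mathbf{JR}(J,\eta_n)$: we have $q\in R$ if and only if the word given by $x_1,\dots,x_n$ in $J$ belongs to $\mathcal L$. □

**Theorem 3.** *A language is decided by a uniform family of deterministic sets if and only if it belongs to $\mathrm{UP}\cap\mathrm{coUP}$. It is decided by a uniform family of total sets if and only if it belongs to $\mathrm{NP}\cap\mathrm{coNP}$. In both cases three literals per constraint suffice.*

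**Proof:** ($\Rightarrow$) Represent the input word by a database $J\subseteq\{x_1,\dots,x_n\}$. A justified repair of $J$ containing $q$ witnesses membership, and one omitting $q$ witnesses non-membership. A witness exists by totality and can be checked by Lemma 1. In the deterministic case it is unique.

($\Leftarrow$) Consider a circuit with inputs $x_1,\dots,x_n$, a bit $q$, and a witness encoded uniquely as a string of fixed length. It runs the verifier for $\mathcal L$ if $q$ is true, and the verifier for the complement otherwise. Convert it to a formula $\varphi_n$ with $X=\{x_1,\dots,x_n\}$.

There is a solution at every input, and every solution gives $q$ the correct value. If both verifiers are unambiguous, the solution is unique. By Lemma 5, the family $(\theta_{\varphi_n})$ is as required. □

## 6 Horn and Binary Constraints

A constraint has *shape* $(p,q)$ if its body consists of $p$ atoms and $q$ negated atoms. It is *Horn* if $q\le1$, *dual Horn* if $p\le1$, and *binary* if $p+q\le2$. A set has one of these properties if all its members do. The choice of actions is not restricted. Ground denial constraints and ground full tuple-generating dependencies are Horn.

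Two repairs of one database are a short certificate that a set is not deterministic. A database with no repair provides no evident certificate. We show that for the three classes above a certificate nevertheless exists.

**Definition 5 (Splitting).** A *splitting* for $\eta$ assigns to each database $I$ that is not a model a list $\Sigma(I)$ of databases, so that:

- (S1) for every model $R$, some $J\in\Sigma(I)$ lies between $I$ and $R$;
- (S2) some function $h$ from databases to natural numbers satisfies $h(J)<h(I)$ whenever $J\in\Sigma(I)$. □

**Theorem 4.** *Let $\eta$ be a normal set with a splitting $\Sigma$. Then $\eta$ fails to be deterministic if and only if one of the following holds:*

- *(a) some database has two justified repairs;*
- *(b) there are a non-model $I$ and, for each $J\in\Sigma(I)$, a justified repair $R_J$ of $J$, such that no $R_J$ is a justified repair of $I$.*

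**Proof:** ($\Rightarrow$) If (a) fails, some database has no justified repair. Choose such an $I$ with $h(I)$ least. It is not a model, and by (S2) every $J\in\Sigma(I)$ has a justified repair. So (b) holds.

($\Leftarrow$) Let $\eta$ be deterministic. Then (a) fails. Given a non-model $I$ and repairs $R_J$, let $R$ be the justified repair of $I$. By (S1) and Lemma 1, $R$ is a justified repair of some $J\in\Sigma(I)$. Hence $R=R_J$, and (b) fails too. □

**Lemma 6.** *Horn, dual Horn and binary sets have splittings for which $\Sigma(I)$ is computable from $I$ and $\eta$ in polynomial time.*

**Proof:** *Horn sets.* Let $\Sigma(I)$ consist of the databases $I\setminus\{a\}$, for $a\in I$, and of the least model containing $I$, if any model contains $I$. That model is computable in polynomial time.

Let $R$ be a model. If some $a\in I$ is missing from $R$, then $I\setminus\{a\}$ lies between $I$ and $R$. Otherwise, the least model containing $I$ does. For (S2), let $h$ be $0$ on models and $|I|+1$ on every other database $I$. Dual Horn sets are symmetric.

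*Binary sets.* Call a literal $L$ *possible* if it holds in some model. For such $L$, let $F(L)$ be the set of literals that hold in all models satisfying $L$. These notions are computable in polynomial time by 2-SAT. Call an atom *settled* in $I$ if its literal $L\in\mathit{lit}(I)$ is possible and $F(L)\subseteq\mathit{lit}(I)$.

Every non-model $I$ has an unsettled atom. This is clear if there are no models. Otherwise, take a literal $L$ in the body of a constraint violated by $I$. If $L$ is possible, that body has a second literal $M$, and $M^D\in F(L)\setminus\mathit{lit}(I)$. In either case the atom of $L$ is unsettled.

Choose an unsettled atom $a$. For each possible literal $L$ on $a$, let $J_L$ be obtained from $I$ by making all literals of $F(L)$ true. Let $\Sigma(I)$ consist of these databases. A model $R$ satisfies one of these literals $L$, and hence all of $F(L)$. So $J_L$ lies between $I$ and $R$, proving (S1).

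For (S2), let $h$ count the unsettled atoms. Every atom occurring in $F(L)$, including $a$, is settled in $J_L$, because every $M\in F(L)$ is possible and has $F(M)\subseteq F(L)$. Now consider any other atom that is settled in $I$, with literal $M$. No $N\in F(M)$ has $N^D\in F(L)$, since otherwise $M^D\in F(L)$. So $F(M)$ remains true in $J_L$, and the atom remains settled. Thus $h(J_L)<h(I)$. □

**Theorem 5.** *Deciding determinism is coNP-complete for each of the classes of normal Horn, normal dual Horn and normal binary sets.*

**Proof:** (MEMBERSHIP) By Lemmas 1 and 6, the objects in Theorem 4 are certificates of polynomial size that can be checked in polynomial time.

(HARDNESS) Let $\psi$ be a CNF formula over $X$ with clauses $C_0,\dots,C_{m-1}$. Take new atoms $s_j$ and $t_{j,L}$, for $L\in C_j$, with indices modulo $m$. Consider the rules
$$\mathit{not}\ t_{j,L}\leftarrow L^D,\qquad \mathit{not}\ t_{j,L}\leftarrow s_j,\qquad \mathit{not}\ s_{j+1}\leftarrow t_{j,L}.$$
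They are Horn and binary. They only delete atoms outside $X$, and their premises are atoms or literals over $X$. By Lemma 1, $R$ is therefore a justified repair of $I$ exactly when it agrees with $I$ on $X$ and
$$t_{j,L}\in R\iff t_{j,L}\in I,\ I\models L\text{ and }s_j\notin R,$$
$$s_{j+1}\in R\iff s_{j+1}\in I\text{ and no }t_{j,L}\text{ is in }R.$$

If $I$ falsifies some $C_j$, all atoms $t_{j,L}$ are absent from $R$ regardless of $s_j$. Going once around the cycle then gives exactly one solution of these conditions.

If $I$ satisfies $\psi$ and contains all new atoms, there are two solutions. One keeps all $s_j$ and no $t_{j,L}$. The other keeps no $s_j$ and all $t_{j,L}$ with $I\models L$.

So the set is deterministic if and only if $\psi$ is unsatisfiable. Replacing every literal by its dual gives the dual Horn case. □

## 7 Dichotomy Theorem

A set $\Gamma$ of shapes is *downward closed* if $(p,q)\in\Gamma$ implies $(p',q')\in\Gamma$ for all $p'\le p$ and $q'\le q$. Let $\mathcal C_\Gamma$ be the class of normal sets whose constraints all have shapes in $\Gamma$.

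We recall that $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ implies the collapse of the polynomial hierarchy (Yap 1983).

**Theorem 6 (Dichotomy theorem).** *Let $\Gamma$ be downward closed.*

1. *Suppose that the shapes in $\Gamma$ are all Horn, all dual Horn, or all binary. Then determinism for $\mathcal C_\Gamma$ is in coNP. Unambiguous SAT does not reduce to repairing in $\mathcal C_\Gamma$, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*
2. *Otherwise, unambiguous SAT reduces to repairing in $\mathcal C_\Gamma$. Determinism for $\mathcal C_\Gamma$ is polynomial-time many-one equivalent to $\forall\exists!$-SAT, and is not in coNP unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

**Proof:** By the isolation theorem and a union bound, for each input length there is a list of polynomially many strings $\rho$ with the following property. For every satisfiable $\psi$ of that length, some listed $\rho$ makes $\psi_\rho$ uniquely satisfiable. We use this list as advice in both parts.

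(1) Membership in coNP follows from Theorem 5. For the second claim, we may enlarge $\mathcal C_\Gamma$ to the whole Horn, dual Horn or binary class. Suppose that $f$ and $g$ are as in Definition 3. To certify that $\psi$ is unsatisfiable, establish one of the following for each listed $\rho$:

- $f(\psi_\rho)$ is not a pair $\langle I,\eta\rangle$ with $\eta$ in the class;
- it is such a pair, and a certificate from Theorem 4 shows that $\eta$ is not deterministic;
- it is such a pair, and for some $R\in\mathbf{JR}(I,\eta)$ the output $g(\psi_\rho,R)$ does not satisfy $\psi_\rho$.

If $\psi$ is unsatisfiable, one of these holds for every $\rho$. If $\psi_\rho$ is uniquely satisfiable, none holds. Thus $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

(2) By downward closure, $\Gamma$ contains $(2,0)$, $(0,2)$, all shapes with at most one literal, and some shape with exactly three literals. We rewrite $\theta_\varphi$ using only these shapes.

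For each atom $u$ of $\theta_\varphi$ other than a match atom, add a *twin* $\bar u$ with the rules
$$\mathit{not}\ \bar u\leftarrow u,\qquad \bar u\leftarrow\mathit{not}\ u.$$
If $u\notin X$, also add $\mathit{not}\ u\leftarrow\bar u$ and $u\leftarrow\mathit{not}\ \bar u$. These rules have shapes $(2,0)$ and $(0,2)$, and they force $u$ and $\bar u$ to have opposite values.

We may now replace any occurrence of a literal on $u$ by the equivalent literal on $\bar u$, which has the opposite sign, adjusting the action if necessary. Constraints of $\theta_\varphi$ with three literals contain no match atom, and those with two contain at most one. Hence every constraint can be given a shape in $\Gamma$. Call the resulting set $\theta'_\varphi$. Its models are the models of $\theta_\varphi$ with the twins set accordingly.

Let $J'$ be a database for $\theta'_\varphi$, and let $J$ be its restriction to the atoms of $\theta_\varphi$. We make two observations.

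First, every justified repair of $J$ extends to one of $J'$. By induction on derivations, every literal derived with $\theta_\varphi$ is derived with $\theta'_\varphi$, together with its twin literal if it has one. If the conclusion of a rule was replaced by its twin, the original can be recovered, because no rule of $\theta_\varphi$ has a conclusion over $X$.

Second, a justified repair of $J'$ leaves $X$ unchanged, and changes a match only through a rewritten instance of (C5). As in Lemma 3, it is therefore determined by $J'$ and a solution at $J'\cap X$.

If there is exactly one solution at every $A$, these observations and Lemma 5 show that $\theta'_\varphi$ is deterministic and that its repairs contain the solutions. If there is no solution at some $A$, then $\theta'_\varphi$ is not total. In the remaining case, $\theta_\varphi$ is total but not deterministic. Some database then has two justified repairs for $\theta_\varphi$, and its extensions have two for $\theta'_\varphi$.

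This gives the reductions from unambiguous SAT and from $\forall\exists!$-SAT. The reduction to $\forall\exists!$-SAT is in Theorem 2.

Finally, suppose that $\forall\exists!$-SAT is in coNP. Taking $X=\emptyset$, we obtain short certificates that a formula is not uniquely satisfiable. Such certificates for all listed $\psi_\rho$ exist exactly when $\psi$ is unsatisfiable. Again $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. □

## 8 The Complexity of Totality

We now drop uniqueness and consider all the semantics. The middle column of the following table is due to Caroprese et al. (2006) and Caroprese and Truszczyński (2011).

| Semantics | A given database has a repair | Every database has a repair |
|---|---|---|
| weak repairs; repairs | NP | NP |
| founded weak repairs | NP | $\Pi_2^P$ |
| justified (weak) repairs, normal sets | NP | $\Pi_2^P$ |
| founded repairs | $\Sigma_2^P$ | $\Pi_3^P$ |
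| justified repairs; justified weak repairs | $\Sigma_2^P$ | $\Pi_3^P$ |

**Theorem 7.** *For each semantics in the table, deciding totality is complete for the class in the last column.*

**Proof:** In the first row, totality is satisfiability. In the other rows, membership follows by adding a universal quantifier over databases to the middle column. For the second and third rows, Lemma 5 reduces the $\Pi_2^P$-complete problem $\forall X\exists Y\varphi$ to totality of $\eta_\varphi$ and $\theta_\varphi$, respectively.

For the last two rows, let $\chi(X,Y,Z)$ be a CNF formula with $Y=\{y_1,\dots,y_n\}$, $n\ge2$. Call $B\subseteq Y$ *winning* at $A\subseteq X$ if $\chi(A,B,Z)$ is unsatisfiable. Deciding whether every $A$ has a winning $B$ is $\Pi_3^P$-complete (Stockmeyer 1976).

For $z\in Z$, take two atoms $z^+$ and $z^-$, called *rails*. For a clause $C$ of $\chi$, obtain $C^\pm$ by replacing each literal $z$ by $z^+$ and each $\neg z$ by $z^-$.

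(FOUNDED REPAIRS) Take further atoms $s$, $m_k$, $p_k$ and $w_{j,k}$, for $0\le k\le n$ and $1\le j\le n$. Write the following formulas as clauses:

1. $m_0\vee\dots\vee m_n$;
2. $m_k\to(w_{j,k}\leftrightarrow\neg y_j)$, and $m_k\to(w_{j,i}\leftrightarrow y_j)$ for $i\ne k$;
3. $s\to z^+$, $\ s\to z^-$, $\ s\vee\neg z^+\vee\neg z^-$, and $s\vee C^\pm$ for each clause $C$ of $\chi$;
4. $m_k\to p_k$;
5. $m_k\wedge s\to p_k$.

Let $\eta$ consist of the constraints of these clauses, as defined in Section 5, with the action $+p_k$ removed from those of type 4. By types 1 and 2, a model contains exactly one $m_k$. We call $k$ its *mode*.

Let $R$ be a repair of $I$ with mode $k$. Undoing any single change violates some constraint, and that constraint supports the change if it carries the corresponding action. The only missing actions are those on $X$ and the actions $+p_i$ in type 4. Moreover, $p_k$ is supported exactly when $s\in R$, by type 5. Therefore
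$$R\text{ is founded}\iff R\cap X=I\cap X\ \text{ and }\ (s\in R\text{ or }p_k\in I).\tag{$*$}$$

Suppose that $A$ has no winning set, and let $R$ be a founded repair of $I=A$. By $(*)$, $R$ contains $s$ and hence all rails. Choose an assignment satisfying $\chi(A,R\cap Y,Z)$. Delete $s$ from $R$, and keep only the rails of this assignment. The result is another model between $I$ and $R$, a contradiction. So $\eta$ is not total.

Now suppose that every $A$ has a winning set. Let $I$ be any database and let $B$ be winning at $I\cap X$. Call $k$ *exceptional for $j$* if, in $I$, the atom $w_{j,k}$ has one value and all other $w_{j,i}$ have the opposite value. Since $n+1\ge3$, each $j$ has at most one exceptional index. There are $n$ values of $j$ and $n+1$ modes, so some $k$ is exceptional for no $j$.

Let $R_0$ be the model of mode $k$ that has $R_0\cap Y=B$, contains $s$, and agrees with $I$ on $X$ and on all $p_l$ with $l\ne k$. Choose a repair $R$ of $I$ lying between $I$ and $R_0$. It agrees with $I$ on $X$. There are two cases.

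- The mode of $R$ is $l\ne k$. Then $p_l\in R$. Since $I$ and $R_0$ agree on $p_l$, we have $p_l\in I$. By $(*)$, $R$ is founded.
- The mode of $R$ is $k$. If $R$ and $R_0$ differed on some $y_j$, they would differ on every $w_{j,i}$. Then $R$ would agree with $I$ on these atoms, making $k$ exceptional for $j$. So $R\cap Y=B$. If $s\notin R$, the clauses of type 3 would yield an assignment satisfying $\chi(I\cap X,B,Z)$. Thus $s\in R$, and $R$ is founded by $(*)$.

Hence $\eta$ is total under founded repairs.

(JUSTIFIED REPAIRS) We show that founded and justified repairs coincide for the same $\eta$. Let $R$ be a founded repair of $I$, and let $K$ be closed with $\mathit{ne}(I,R)\subseteq K\subseteq\mathit{lit}(R)$. Consider a changed literal $L$, supported by $r$.

The set $\mathit{nup}(r)$ is true in $R$ and consists of literals over $X$ and literals $\mathit{not}\ p_k$. Such literals are never supported, so they are unchanged. Thus $\mathit{nup}(r)\subseteq K$. Among the literals whose actions occur in $\mathit{head}(r)$, only $L$ is true in $R$. So $L\in K$. It follows that $K=\mathit{lit}(R)$, and $R$ is justified.

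(JUSTIFIED WEAK REPAIRS) Here the saturation method of Eiter and Gottlob (1995) suffices. Use the following constraints:

- the constraints of the clauses $\neg y\vee y'$, $\ y\vee\neg y'$ and $z^+\vee z^-$;
- the rules $z^+\leftarrow s$ and $z^-\leftarrow s$, and the constraint $\mathit{not}\ s\supset\bot$;
- for each clause $C$ of $\chi$, a rule with conclusion $s$ whose premises are the duals of the literals of $C$, those over $Z$ being represented by rails.

Every model contains $s$ and all rails, and a justified weak repair leaves $X$ unchanged. Let $R$ be a model with $R\cap X=I\cap X=A$. Every closed $K$ with $\mathit{ne}(I,R)\subseteq K\subseteq\mathit{lit}(R)$ contains the literals of $R$ on $X$ and on all $y$ and $y'$. It also contains a rail of each $z$.

If $R\cap Y$ is winning at $A$, these rails falsify some clause of $\chi$. Then $s\in K$ and $K=\mathit{lit}(R)$, so $R$ is a justified weak repair of $I$.

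If $R\cap Y$ is not winning and $I=A$, take the literals of $R$ on $X$ and on all $y$ and $y'$, together with the rails of a satisfying assignment. This is a smaller closed set containing $\mathit{ne}(I,R)$, so $R$ is not a justified weak repair of $I$.

Thus the set is total exactly when every $A$ has a winning set. □

## 9 Conclusion

We proved that founded repairs are the repairs that become justified, after a polynomial translation, from every initial state of the auxiliary atoms. This universal quantifier accounts for the gap between the $\Sigma_2^P$-complete existence problem for founded repairs and the NP-complete one for justified repairs of normal constraints. Through the correspondence of Caroprese and Truszczyński (2011, Section 11), the result also applies to revision programs.

The translation shows what can be expected from guarantees of existence and uniqueness for normal sets. Unless NP = RP, no class with a polynomial-time repair algorithm contains all deterministic sets. Unless the polynomial hierarchy collapses, failure of determinism has no short certificates in general. It does have them for Horn, dual Horn and binary constraints, and under the same assumption these are the only maximal such classes defined by downward closed sets of shapes.

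Three problems remain open.

1. Can the repair for a deterministic normal Horn or binary set be computed in polynomial time? Theorem 6 gives evidence against hardness for unambiguous SAT, but provides no efficient algorithm.
2. What is the complexity of determinism under founded repairs, and under justified repairs of sets that are not normal?
3. Can the number of auxiliary atoms in Theorem 1 be made subquadratic?
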